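# Boundary Limits on the Learning Rate of ℓ¹-Regularized Empirical Features with Sobolev Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ℓ¹-regularized empirical feature algorithm of Guo and Zhou is studied for kernels of Sobolev norms of integer order $s>n/2$, with uniform inputs on a smooth bounded domain in $\mathbb R^n$. Suppose the noise is nondegenerate and the regression function is $C^\infty$ but violates the first natural boundary condition. We prove that no choice of the regularization parameter gives an error of smaller order than $m^{-\theta}$ in the kernel norm, where $m$ is the sample size and $\theta=\frac{n+4s}{4[(2s+1)(n+2s)+s]}\le\frac18$. This disproves the rates close to $m^{-1/2}$ stated by Guo and Zhou for the ball. For $(n,s)\ne(3,2)$ the exponent is best possible: on the ball it is attained for almost every member of an explicit family of Sobolev norms. For the basic rotation invariant norm on the ball with $n\ge2$, the algorithm is faster on these targets, by a power of $m$, than every monotone spectral filter.

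**Keywords:** learning theory, empirical features, ℓ¹-regularizer, lower bound, Sobolev kernel, boundary effect

## 1 Introduction

We ask how fast the algorithm of Guo and Zhou [7] can learn a smooth function with a Sobolev kernel. The answer is governed by the boundary of the input space.

Let $X$ be the closure of a bounded $C^\infty$ domain in $\mathbb R^n$. A sample $\mathbf z=\{(x_j,y_j)\}_{j=1}^m$ is drawn independently from a measure $\rho$ on $X\times\mathbb R$. Throughout, the marginal $\rho_X$ is the normalized Lebesgue measure, $|y|\le M$ almost surely, and the regression function $f_\rho$ belongs to $C^\infty(X)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2_{\rho_X}$.

Fix an integer $s>n/2$ and an inner product
$$\langle u,v\rangle_K=\sum_{|\alpha|,|\beta|\le s}\int_X a_{\alpha\beta}\,\partial^\alpha u\,\partial^\beta v\,d\rho_X,\qquad a_{\alpha\beta}=a_{\beta\alpha}\in C^\infty(X),\tag{1}$$
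whose norm is equivalent to that of $H^s(X)$. Let $K$ be its reproducing kernel, so that $\mathcal H_K=H^s(X)$. The integral operator and the empirical operator are defined by
$$\langle L_Ku,v\rangle_K=(u,v),\qquad \langle L_K^{\mathbf x}u,v\rangle_K=(u,v)_{\mathbf x}:=\frac1m\sum_{j=1}^m u(x_j)v(x_j).$$
Their eigenpairs are $(\lambda_i,\phi_i)$ and $(\lambda_i^{\mathbf x},\phi_i^{\mathbf x})$, with nonincreasing eigenvalues and eigenfunctions forming orthonormal bases of $\mathcal H_K$. Classically, $\lambda_i\asymp i^{-2s/n}$.

The algorithm of [7] outputs $f_\gamma^{\mathbf z}=\sum_ic^{\mathbf z}_{\gamma,i}\phi_i^{\mathbf x}$, where
$$c_\gamma^{\mathbf z}=\arg\min_{c\in\mathbb R^m}\Big\{\frac1m\sum_{j=1}^m\Big(\sum_{i=1}^mc_i\phi_i^{\mathbf x}(x_j)-y_j\Big)^2+\gamma\|c\|_1\Big\}.\tag{2}$$
By [7, Theorem 1], $c_{\gamma,i}^{\mathbf z}=0$ if $\lambda_i^{\mathbf x}=0$, and otherwise
$$c^{\mathbf z}_{\gamma,i}=\operatorname{sgn}(S_i)\Big(|S_i|-\frac{\gamma}{2\lambda_i^{\mathbf x}}\Big)_+,\qquad S_i=\frac1{m\lambda_i^{\mathbf x}}\sum_{j=1}^my_j\phi_i^{\mathbf x}(x_j).\tag{3}$$

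Our lower bounds use the following condition, in which $\mathbf n$ is the outer unit normal:
$$\sum_{|\alpha|\le s,\ |\beta|=s}a_{\alpha\beta}\,\mathbf n^\beta\,\partial^\alpha f_\rho\not\equiv0\ \text{ on }\partial X,\qquad \operatorname{Var}(y|x)\ge\sigma^2>0.\tag{4}$$
The first part says that $f_\rho$ violates the first natural boundary condition of (1). It holds on a dense open subset of $C^\infty(X)$. Define
$$\theta=\frac{n+4s}{4[(2s+1)(n+2s)+s]},\qquad\theta_0=\frac1{2(n+2s+1)}.$$
From the identity
$$\frac1{2\theta}=2s+2+\frac{2s(n-1)}{n+4s}\tag{5}$$
we get $\theta_0\le\theta\le\frac1{4s+4}$, with strict inequalities when $n\ge2$.

In all statements $0<\delta<1$ is fixed and $m$ is sufficiently large. Constants, including those implied by $\lesssim$ and $\asymp$, may depend on $X,K,\rho,\delta$ but not on $m$.

**Theorem 1.** *Assume (4). With confidence $1-\delta$,*
$$\inf_{\gamma>0}\|f_\gamma^{\mathbf z}-f_\rho\|_K\gtrsim m^{-\theta}.$$

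The bound holds for each fixed $\rho$. The infimum is taken after the sample is drawn, so cross-validation and all other rules for choosing $\gamma$ are covered.

To show that $\theta$ is the right exponent, let $X$ be the unit ball. For $\tau\in[0,1]$ consider the norm
$$\|u\|_K^2=\int_X\Big(u^2+|\nabla^su|^2+\tau\sum_{a<b}\big|\nabla^{s-1}(x_a\partial_b-x_b\partial_a)u\big|^2\Big)d\rho_X,\tag{6}$$
where $\nabla^s u$ is the full tensor of derivatives of order $s$. These norms are rotation invariant and of the form (1). For $n=1$ the last sum is empty.

**Theorem 2.** *Let $X$ be the unit ball and $(n,s)\neq(3,2)$. For almost every $\tau\in[0,1]$, the kernel of (6) has the following property. For every $\rho$ as above and $\gamma=m^{-2\theta(2s+1)}$, with confidence $1-\delta$,*
$$\|f_\gamma^{\mathbf z}-f_\rho\|_K\lesssim m^{-\theta},\qquad \#\{i:c_{\gamma,i}^{\mathbf z}\neq0\}\lesssim m^{\frac{n(1-2\theta)}{n+2s}}.$$

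For these kernels the error bounds of Theorems 1 and 2 match, with no logarithmic factor. For the particular value $\tau=0$ we prove a weaker bound.

**Theorem 3.** *Let $X$ be the unit ball, $n\ge2$, and $\tau=0$ in (6). There are $\theta_1>\theta_0$ and a choice $\gamma=\gamma(m)$, both determined by $n$ and $s$, such that $\|f_\gamma^{\mathbf z}-f_\rho\|_K\lesssim m^{-\theta_1}$ with confidence $1-\delta$.*

**Remark 1.** The exponent $\theta_0$ is the benchmark for linear methods. Under (4), ridge regression, principal component regression and all other monotone spectral filters have error at least of order $m^{-\theta_0}$ (Section 5). For $n\ge2$, Theorems 2 and 3 therefore show that the ℓ¹-regularizer gains a power of $m$ on generic smooth targets. For example, $\theta_0=1/14$ and $\theta=5/64$ when $n=s=2$.

The analysis in [7], and its extensions to concave penalties [6] and thresholded spectral algorithms [8], assume the source condition $f_\rho=L_K^rg_\rho$ with $g_\rho\in\mathcal H_K$. Minimax rates over such classes are known [2, 5]. Silin and Fan [15] analyze thresholding of principal components in linear regression in terms of the decay of the coefficients. These results do not determine the rate of (2) for a given smooth function.

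It is well known that boundary conditions limit smoothing splines [14, 17] and kernel interpolation [9], and the lower bound $m^{-\theta_0}$ is an effect of that kind. Thresholding is known to beat linear estimators for wavelet expansions [4], while among monotone filters in linear regression principal component regression is dominant [11]. The closest antecedent of our mechanism is the work of Steinerberger and Venkatraman [16]. They showed that, up to a logarithm, the ball has the fewest Dirichlet eigenfunctions with nonzero mean among smooth domains. Our coefficient bounds are analogues, for empirical features, of their estimates and of Kuznecov sum formulae [19]. To our knowledge the exponent $\theta$, its attainment, and Theorem 3 are new.

## 2 General Analysis

Everything rests on a description of the coefficients $b_i=\langle f_\rho,\phi_i^{\mathbf x}\rangle_K$, to be proved in Section 4. Put $k_m=(m^{1/(2s+2)}\log m)^n$.

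**Theorem 4.** *With confidence $1-1/m$, for all $1\le k\le k_m$,*
$$\lambda_k^{\mathbf x}\asymp k^{-2s/n},\qquad |b_k|\lesssim k^{-1/n},\qquad\sum_{i>k}b_i^2\lesssim k^{-1/n}.\tag{7}$$
*Under (4) there is an integer $B\geq2$, independent of $m$, such that on the same event*
$$\sum_{k<i\le Bk}b_i^2\gtrsim k^{-1/n},\qquad 1\le k\le k_m/B.\tag{8}$$

Thus the energy in the block $(k,Bk]$ is spread over at least a constant times $k^{1/n}$ features. Theorem 1 exploits this restriction, and the kernels of Theorem 2 meet it.

**Example 1.** Example 1 of [7] states that on the unit ball, $f_\rho\in H^{(2r+1)s}(X)$ with $r>\frac n{4s}$ implies the source condition and the rate $m^{-\frac{4sr-n}{8s(1+r)}}$. This exponent tends to $1/2$ as $r\to\infty$.

Take the usual inner product $\sum_{|\alpha|\le s}\int\partial^\alpha u\,\partial^\alpha v$. Let $f_\rho$ be the $s$-th power of the first coordinate, and let $y=f_\rho(x)\pm1$ with equal probabilities. The boundary expression in (4) is a nonzero multiple of $\mathbf n_1^s$, so Theorem 1 excludes every exponent above $\theta\le1/8$. The stated rate is therefore false for large $r$, already for $f_\rho(x)=x$ on $[-1,1]$. The general theorems of [7] are unaffected, since it is the source condition that fails (Remark 2).

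## 3 Explicit Construction of Boundary Waves

For $\omega\ge1$ put $\|v\|_\omega^2=\|v\|_K^2+\omega^{2s}\|v\|^2$. The Gagliardo–Nirenberg inequalities give
$$\|v\|_{H^j}\lesssim\omega^{j-s}\|v\|_\omega\quad(0\le j\le s),\qquad\|v\|_\infty\lesssim\omega^{n/2-s}\|v\|_\omega.\tag{9}$$

Since (1) is coercive, the symbol $a(x,\xi)=\sum_{|\alpha|=|\beta|=s}a_{\alpha\beta}(x)\xi^{\alpha+\beta}$ is positive for $\xi\ne0$. By Euler's identity, the problem
$$a(x,\nabla d)=1,\qquad d|_{\partial X}=0$$
is noncharacteristic. It has a smooth solution near $\partial X$ that is positive inside $X$. On a collar of the boundary we use the coordinates $(x',t)$, where $x'$ is the nearest boundary point and $t=d(x)$. Write $d\rho_X=\mathcal J\,dx'dt$, and fix a cutoff $\chi(t)$ supported in the collar and equal to $1$ near $t=0$.

For $|\beta|=s$, the operator $\partial^\beta-(\nabla d)^\beta\partial_t^s$ is a sum of terms $TQ$ and $Q$. Here $T$ is a vector field tangent to the level sets of $t$, and $Q$ has order at most $s-1$. Integrating $T$ by parts produces no boundary term. Hence, for smooth $w$ supported in the collar,
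$$\langle w,v\rangle_K=\iint(\mathcal Bw)\,\partial_t^sv\ \mathcal J\,dx'dt+O\big(C_w\|v\|_{H^{s-1}}\big),\qquad \mathcal Bw=\sum_{|\alpha|\le s,\,|\beta|=s}a_{\alpha\beta}(\nabla d)^\beta\partial^\alpha w,\tag{10}$$
where $C_w$ bounds the functions $\partial^\alpha w$, $|\alpha|\le s$, and their first tangential derivatives.

Let $f\in C^\infty(X)$ and $h=\mathcal Bf|_{\partial X}$. For $f=f_\rho$, the first part of (4) says that $h\not\equiv0$. Apply (10) to $\chi f$ and integrate by parts once in $t$. The part $(1-\chi)f$ vanishes near $\partial X$ and contributes $O(\|v\|)$. We obtain
$$\langle f,v\rangle_K=\Lambda(v)+O(\|v\|_{H^{s-1}}),\qquad\Lambda(v)=-\int_{\partial X}\mathcal Jh\,\partial_t^{s-1}v\,dx'.\tag{11}$$

**Lemma 1.** *Let $f\in C^\infty(X)$. For every $\omega\ge1$ there is $u_\omega$ with $\|u_\omega\|_\omega\lesssim1$ and*
$$\big|\langle f,v\rangle_K-\langle u_\omega,v\rangle_K+\omega^{2s}(u_\omega,v)\big|\lesssim\omega^{-1}\|v\|_\omega\qquad\forall v\in\mathcal H_K.$$

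*Proof.* The equation $z^{2s}=(-1)^s$ has at least $s$ distinct roots with $\operatorname{Re}z\le0$. Combining the functions $e^{zt}$ by a Vandermonde system and taking the real part, we find $U$, bounded on $[0,\infty)$ with all its derivatives, such that
$$U^{(2s)}=(-1)^sU,\qquad U^{(s)}(0)=1,\qquad U^{(s+p)}(0)=0\quad(1\le p<s).$$
Put $u_\omega=\omega^{-s}h(x')\chi(t)U(\omega t)$. Then $\|u_\omega\|_\omega\lesssim 1$ and $C_{u_\omega}\lesssim1$. By the choice of $d$, we have $\mathcal Bu_\omega=h\chi U^{(s)}(\omega t)+O(1/\omega)$. Define
$$A_p=\omega^p\iint\mathcal Jh\chi\,U^{(s+p)}(\omega t)\,\partial_t^{s-p}v\,dx'dt.$$
By (9) and (10), $\langle u_\omega,v\rangle_K=A_0+O(\omega^{-1}\|v\|_\omega)$. For $0\le p<s$, integration by parts gives
$$A_p=-A_{p+1}-\omega^pU^{(s+p)}(0)\int_{\partial X}\mathcal Jh\,\partial_t^{s-p-1}v\,dx'+O\big(\omega^p\|v\|_{H^{s-p-1}}\big).$$
Therefore $A_0=\Lambda(v)+(-1)^sA_s+O(\omega^{-1}\|v\|_\omega)$. Since $(-1)^sA_s=\omega^{2s}(u_\omega,v)$, the lemma follows from (11). □

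**Lemma 2.** *Let $f\in C^\infty(X)$ and $F(\omega)=\sup_{v\neq0}\langle f,v\rangle_K^2/\|v\|_\omega^2$. Then $F(\omega)\lesssim1/\omega$ for $\omega\ge1$. If $h\not\equiv0$, then $F(\omega)\asymp1/\omega$ for large $\omega$.*

*Proof.* The trace inequality gives $\Lambda(v)^2\lesssim\|v\|_{H^{s-1}}\|v\|_{H^s}\lesssim\omega^{-1}\|v\|_\omega^2$. With (11) this proves the upper bound.

For the lower bound take $v=\omega^{-s}h(x')\psi(\omega t)$, where $\psi$ is smooth, compactly supported, and $\psi^{(s-1)}(0)=1$. Then $\|v\|_\omega\lesssim\omega^{-1/2}$, $\|v\|_{H^{s-1}}\lesssim\omega^{-3/2}$ and $|\Lambda(v)|=\omega^{-1}\int_{\partial X}\mathcal Jh^2$. □

**Remark 2.** In the eigenbasis, $F(\omega)=\sum_i\langle f,\phi_i\rangle_K^2/(1+\omega^{2s}\lambda_i)$. If $f=L_K^rg$ with $g\in\mathcal H_K$, this is $O(\omega^{-\min\{4sr,2s\}})$. So under (4) the source condition fails for every $r>\frac1{4s}$.

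## 4 Preliminary Analysis for the Coefficients

Call $\omega_i=\lambda_i^{-1/(2s)}\asymp i^{1/n}$ the *frequency* of $\phi_i$. Put
$$\Omega=m^{2/(4s+3)},\qquad\eta(\omega)=C_0\,\omega^{n/2}m^{-1/2}\log m,$$
with a sufficiently large constant $C_0$. Then $k_m^{1/n}=o(\Omega)$. Since $n+2\le2s+1$, we also have $\omega\eta(\omega)\le1/4$ on $[1,\Omega]$ for large $m$.

**Lemma 3.** *With confidence $1-1/m$, for all $\omega\in[1,\Omega]$ and $u,v\in\mathcal H_K$,*
$$\omega^{2s}|(u,v)_{\mathbf x}-(u,v)|\le\eta(\omega)\|u\|_\omega\|v\|_\omega.\tag{12}$$

*Proof.* We use the operator Bernstein inequality [12], in the form given in the appendix of [5]. Let $Z$ be a random self-adjoint Hilbert–Schmidt operator with $\|Z\|\le R$ and $\mathbb EZ^2\preceq T$, and put $g=\log(2e\operatorname{tr}T/\|T\|)$. For $p\ge1$, with probability at least $1-2e^{-p}$, the mean of $m$ independent copies is within $C(pRg/m+\sqrt{p\|T\|g/m})$ of $\mathbb EZ$.

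Take $Z=\psi_x\otimes\psi_x$ with $\psi_x=\omega^s(1+\omega^{2s}L_K)^{-1/2}K_x$. By (9) we may take $R\asymp\omega^n$ and $T=R\,\mathbb EZ$. Here $\operatorname{tr}\mathbb EZ\le R$ and $\|\mathbb EZ\|\asymp1$. Choose $p=2\log m$ and take a union bound over dyadic $\omega$. The other values of $\omega$ follow by comparability of the norms. □

From now on we work on this event, which depends only on $\mathbf x$.

*Proof of Theorem 4.* By (12) and the min-max principle, $|\lambda_k^{\mathbf x}-\lambda_k|\le\eta(\omega)(\lambda_k+\omega^{-2s})$. Taking $\omega=\max\{1,\omega_k\}$ gives $|\lambda_k^{\mathbf x}-\lambda_k|\le\lambda_k/2$.

Next take $v=\phi_k^{\mathbf x}$ and $\omega=(\lambda_k^{\mathbf x})^{-1/(2s)}$. We may assume $\omega\ge1$, since otherwise $k\lesssim1$. We have $\langle u,v\rangle_K=\omega^{2s}(u,v)_{\mathbf x}$ for all $u$, and $\|v\|_\omega\le2$ by (12). Lemma 1 and (12) yield
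$$|b_k|\lesssim\omega^{2s}|(u_\omega,v)_{\mathbf x}-(u_\omega,v)|+\omega^{-1}\lesssim\eta(\omega)+\omega^{-1}\lesssim k^{-1/n}.$$

By (12), $\|v\|_K^2+\omega^{2s}(v,v)_{\mathbf x}\asymp\|v\|_\omega^2$ for all $v$. Passing to dual norms,
$$\sum_i\frac{b_i^2}{1+\omega^{2s}\lambda_i^{\mathbf x}}\asymp F(\omega),\qquad1\le\omega\le\Omega.\tag{13}$$
Taking $\omega=k^{1/n}$ and using Lemma 2 proves the last bound in (7).

Under (4), take $\omega=Ak^{1/n}$ with $A$ large. The sum in (13) is $\gtrsim1/\omega$. By the tail bound in (7) and dyadic summation, the indices $i\le k$ contribute
$$\lesssim\omega^{-2s}\sum_{i\le k}b_i^2\,i^{2s/n}\lesssim A^{1-2s}/\omega.$$
The indices $i>Bk$ contribute $\lesssim AB^{-1/n}/\omega$. Choosing first $A$ and then $B$ large proves (8). □

The next lemma limits how much energy sampling can move between different frequencies. Write $I_\omega=\{i:\omega\le\omega_i<2\omega\}$.

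**Lemma 4.** *Let $2\le\omega\le\Omega$, $0<\Gamma\le1$ and $I\subset I_\omega$. Let $I^\Gamma$ be the set of $j$ such that $|\omega_j-\omega_i|<\Gamma$ for some $i\in I$. Then*
$$\sum_{i\in I}b_i^2\lesssim\frac{\eta(\omega)^2\omega}{\Gamma^2}+\sum_{j\in I^\Gamma}\langle f_\rho,\phi_j\rangle_K^2.$$

*Proof.* Put $G=(1+\omega^{2s}L_K)^{-1}$, $G^{\mathbf x}=(1+\omega^{2s}L_K^{\mathbf x})^{-1}$ and $\eta=\eta(\omega)$. By (12), $\|G-G^{\mathbf x}\|\le2\eta$, so their $i$-th eigenvalues differ by at most $2\eta$.

We use the theorem of Bhatia, Davis and McIntosh [1]. If $P,P'$ are spectral projections of self-adjoint operators $A,A'$ onto sets at distance $t$, then $\|PP'\|\le C\|A-A'\|/t$ with an absolute constant $C$.

Suppose the frequencies indexed by $I'$ are at distance at least $\Gamma'\le\omega/2$ from those indexed by $I$. The corresponding eigenvalues of $G$ are then $\gtrsim\Gamma'/\omega$ apart. Let $P_I^{\mathbf x}$ and $P_{I'}$ project onto the closed spans of $\{\phi_i^{\mathbf x}\}_{i\in I}$ and $\{\phi_j\}_{j\in I'}$. We get
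$$\|P_I^{\mathbf x}P_{I'}\|\lesssim\eta\omega/\Gamma',$$
the bound being trivial when $\Gamma'\lesssim\eta\omega$.

Split $f_\rho$ into its components in $I^\Gamma$, the other components with $\omega_j<\omega/2$, and the rest. For the second part use $\Gamma'=\omega/2$, which gives a contribution $\lesssim\eta^2$. The third part has squared norm $\lesssim F(\omega)\lesssim1/\omega$, and for it we use $\Gamma'=\Gamma$. □

## 5 Error Analysis

Condition on $\mathbf x$ and put $\varepsilon_j=y_j-f_\rho(x_j)$. For $\lambda_i^{\mathbf x}>0$,
$$S_i=b_i+\zeta_i,\qquad\zeta_i=\frac{\xi_i}{\sqrt{m\lambda_i^{\mathbf x}}},\qquad\xi_i=\sum_j\varepsilon_j\frac{\phi_i^{\mathbf x}(x_j)}{\sqrt{m\lambda_i^{\mathbf x}}}.$$
The $\xi_i$ are the inner products of $\varepsilon$ with orthonormal vectors of $\mathbb R^m$. By Hoeffding's inequality they are uniformly sub-Gaussian.

The sum $\sum_{k<i\le2k}\xi_i^2$ is the quadratic form of a projection of rank $k$ in independent, bounded, centered variables. Its variance is $O(k)$, and under (4) its mean is at least $\sigma^2k$. So under (4), for $2k\le k_m$, with probability $1-O(1/k)$,
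$$\sum_{k<i\le2k}\zeta_i^2\gtrsim k^{1+2s/n}/m.\tag{14}$$

*Proof of Theorem 1.* Put
$$W=m^{2\theta},\qquad V=(m/W)^{1/(n+2s)},\qquad\gamma_*=W^{-2s-1}=V^{-s}m^{-1/2}.\tag{15}$$
The last equality is equivalent to the definition of $\theta$. By (5), $V\le W\le m^{1/(2s+2)}$. We show that the squared error is $\gtrsim1/W$ on events that do not depend on $\gamma$.

*Case 1: $\gamma\le\gamma_*$.* Let $k=\lceil(aV)^n\rceil$ with a small constant $a$. By (3), $|c_{\gamma,i}^{\mathbf z}-b_i-\zeta_i|\le\gamma_*/(2\lambda_i^{\mathbf x})$. On the event (14), the triangle inequality over $k<i\le2k$ gives
$$\|f_\gamma^{\mathbf z}-f_\rho\|_K\ge k^{1/2+s/n}m^{-1/2}\big(c-Ck^{s/n}V^{-s}\big).$$
For small $a$ this is $\gtrsim(V^{n+2s}/m)^{1/2}=W^{-1/2}$.

*Case 2: $\gamma\ge\gamma_*$.* Let $k=\lceil(AW)^n\rceil$ with a large constant $A$, and let $I=(k,Bk]$. For $i\in I$, (7) gives
$$4\lambda_i^{\mathbf x}|b_i|\le C(AW)^{-2s-1}\le\gamma_*.$$
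Hence $c_{\gamma,i}^{\mathbf z}=0$ unless $4\lambda_i^{\mathbf x}|\zeta_i|>\gamma_*$. That inequality forces $|\xi_i|\gtrsim(AW/V)^s\ge A^s$, which has probability $O(A^{-2s})$. By Markov's inequality, with probability $1-O(A^{-2s})$ such indices carry at most half of $\sum_{i\in I}b_i^2$. Then (8) gives
$$\|f_\gamma^{\mathbf z}-f_\rho\|_K^2\ge\frac12\sum_{i\in I}b_i^2\gtrsim\frac1{AW}.$$
Choosing $A$ according to $\delta$ completes the proof. □

*Proof of the bound in Remark 1.* A monotone filter has the form $\hat f=\sum_{\lambda_i^{\mathbf x}>0}w_iS_i\phi_i^{\mathbf x}$ with $1\ge w_1\ge w_2\ge\dots\ge0$. The weights may depend on the data. Let $k=\lceil m^{2n\theta_0}\rceil$, so that $k^{1+2s/n}/m\asymp k^{-1/n}\asymp m^{-2\theta_0}$. Then
$$\|\hat f-f_\rho\|_K^2\ge\sum_{k<i\le2Bk}\big[(1-w_i)^2b_i^2+w_i^2\zeta_i^2-2w_i(1-w_i)b_i\zeta_i\big].$$
The square terms sum to $\gtrsim k^{-1/n}$, by (14) if $w_{2k}\ge1/2$ and by (8) otherwise. The sequence $w_i(1-w_i)$ has total variation at most $1/2$. By Abel summation, Hoeffding's inequality and (7), with probability tending to one the cross terms are
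$$\lesssim\max_{l\le 2Bk}\Big|\sum_{k<i\le l}b_i\zeta_i\Big|\lesssim k^{-1/n-1/2}\sqrt{\log m}=o(k^{-1/n}).$$
So with confidence $1-\delta$, all monotone filters satisfy $\|\hat f-f_\rho\|_K\gtrsim m^{-\theta_0}$. □

We turn to upper bounds. Sums over $\omega$ below run over powers of $2$.

**Lemma 5.** *Let $2\le V\le W\le m^{1/(2s+2)}$ and $\gamma=V^{-s}m^{-1/2}$. Put*
$$\Sigma=\sum_{V/2\le\omega\le W}\ \sum_{i\in I_\omega}\min\{b_i^2,\gamma^2\omega^{4s}\},\qquad\mathcal E=\frac{V^{n+2s}}m+\frac1W+\Sigma.$$
*With confidence $1-\delta$, we have $\|f_\gamma^{\mathbf z}-f_\rho\|_K^2\lesssim\mathcal E$ and $\#\{i:c_{\gamma,i}^{\mathbf z}\ne0\}\lesssim mV^{-2s}\mathcal E$.*

*Proof.* Put $t_i=\gamma/(2\lambda_i^{\mathbf x})$, with $t_i=\infty$ and $\zeta_i=0$ when $\lambda_i^{\mathbf x}=0$. Formula (3) implies
$$|c_{\gamma,i}^{\mathbf z}-b_i|\le\min\{|b_i|,2t_i\}+(|\zeta_i|-t_i)_+.$$
In $\sum_i\min\{b_i^2,t_i^2\}$, the indices with $\omega_i<V$ contribute $\lesssim\gamma^2V^{n+4s}=V^{n+2s}/m$, and those with $\omega_i>W$ contribute $\lesssim1/W$, both by (7). So this sum is $\lesssim\mathcal E$.

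Put $p_i=V^{2s}\lambda_i^{\mathbf x}$. Sub-Gaussianity gives, conditionally on $\mathbf x$,
$$\mathbb E(|\zeta_i|-t_i)_+^2\lesssim\frac{V^{2s}}{m}\,\frac{e^{-c/p_i}}{p_i}\lesssim\frac{V^{2s}}m\min\{1,p_i\},\qquad\mathbb P(|\zeta_i|>t_i/2)\lesssim\min\{1,p_i\}.$$
By Ky Fan's principle, $\sum_{i>k}\lambda_i^{\mathbf x}\le\sum_{i>k}(\phi_i,\phi_i)_{\mathbf x}$, whose mean is $\sum_{i>k}\lambda_i$. Taking $k=\lceil V^n\rceil$ gives $\mathbb E\sum_i\min\{1,p_i\}\lesssim V^n$. Markov's inequality now yields the error bound.

If $c_{\gamma,i}^{\mathbf z}\neq0$, then $|\zeta_i|>t_i/2$ or $|b_i|>t_i/2$. By Markov's inequality the first alternative occurs $O(V^n)$ times. For $i>V^n$ the second implies $\min\{b_i^2,t_i^2\}\gtrsim V^{2s}/m$. This gives the count. □

When $V=W$, we have $\Sigma\lesssim V^{n+2s}/m$. The choice $V=W=m^{2\theta_0}$ shows that (2) attains the rate $m^{-\theta_0}$ for every domain and kernel considered here. It also proves Theorem 2 for $n=1$, where $\theta=\theta_0$.

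## 6 Achieving Faster Learning Rates on the Ball

Let $n\ge2$, so that $s\ge2$, and let $K$ be the kernel of (6). Let $\Delta_S$ be the Laplacian on the sphere and put
$$\kappa_\ell=\ell(\ell+n-2),\qquad\nu=\ell+n/2-1.$$
For a spherical harmonic $Y$ of degree $\ell$, let $H_Y$ consist of the functions $g(|x|)Y(x/|x|)$ in $H^s(X)$. By invariance under the orthogonal group, $\mathcal H_K$ is the orthogonal sum of the spaces $H_Y$ over an orthonormal basis of harmonics. Since $\sum_{a<b}(x_a\partial_b-x_b\partial_a)^2=\Delta_S$,
$$\|u\|_K^2=\|u\|^2+\|\nabla^su\|^2+\tau\kappa_\ell\|\nabla^{s-1}u\|^2,\qquad u\in H_Y.\tag{16}$$

The frequencies $1\le\omega_{\ell,1}\le\omega_{\ell,2}\le\cdots$ of $H_Y$ depend only on $\ell$ and $\tau$. Choose the basis $\{\phi_i\}$ along this decomposition. Each index $i$ then has a label $(\ell,j)$, shared by $O((1+\ell)^{n-2})$ indices. Let $f_{\ell,j}$ be the component of $f_\rho$ with this label.

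**Lemma 6.** *The following hold, with (a) and (b) uniform in $\ell$ and $\tau$.*

*(a) We have $\ell\lesssim\omega_{\ell,j}$, and for each $\ell$ an interval of length one contains $O(1)$ of the $\omega_{\ell,j}$.*

*(b) The function $\omega_{\ell,j}(\tau)$ is Lipschitz. When it is large, its derivative is $\asymp\kappa_\ell/\omega_{\ell,j}$ almost everywhere.*

*(c) For every $A>0$ we have $\|f_{\ell,j}\|_K\lesssim(1+\ell)^{-A}/\omega_{\ell,j}$. Consequently, for $\ell_0,\omega\ge1$,*
$$\sum_{\ell>\ell_0}\ \sum_{j:\ \omega/2\le\omega_{\ell,j}\le3\omega}\|f_{\ell,j}\|_K^2\lesssim\ell_0^{-A}/\omega.\tag{17}$$

*Proof.* Let $e\in H_Y$ be an eigenfunction of frequency $\omega$ with $\|e\|=1$.

(a) By (9), $\kappa_\ell\le\|\nabla e\|^2\lesssim\omega^2$. On $H_Y\cap H_0^s$, the form (16) agrees with the form of
$$1+(-\Delta_D)^s+\tau\kappa_\ell(-\Delta_D)^{s-1},$$
where $\Delta_D$ is the Dirichlet Laplacian restricted to the harmonic $Y$. This subspace has codimension at most $s$ in both form domains, so the two eigenvalue counting functions differ by at most $s$.

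The frequencies of the second form are $(1+z^{2s}+\tau\kappa_\ell z^{2s-2})^{1/(2s)}$, where $z$ runs over the positive zeros of the Bessel function $J_\nu$. These zeros exceed $\max\{2,\nu\}$ and are more than $1$ apart. Since $\kappa_\ell\le\nu^2$, those frequencies are uniformly separated.

(b) By analytic perturbation theory for forms [10, Chapter VII], $\omega_{\ell,j}^{2s}$ is continuous and piecewise analytic, with derivative $\kappa_\ell\|\nabla^{s-1}e\|^2$ for some such $e$. By (9), $\|\nabla^{s-1}e\|\lesssim\omega^{s-1}$.

For the converse, extend $e$ to $\mathbb R^n$ and cut off its Fourier transform at radius $\omega$. This gives $v$ with $\|v\|_K\lesssim\omega\|e\|_{H^{s-1}}$ and $\|e-v\|\lesssim\omega^{1-s}\|e\|_{H^{s-1}}$. Hence
$$1=\omega^{-2s}\langle e,v\rangle_K+(e,e-v)\lesssim\omega^{1-s}\|e\|_{H^{s-1}}\lesssim\omega^{1-s}(1+\|\nabla^{s-1}e\|).$$
So $\|\nabla^{s-1}e\|\asymp\omega^{s-1}$ for large $\omega$.

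(c) For integer $A$ and $f_{\ell,j}\ne0$, apply Lemma 1 to the smooth function $(1-\Delta_S)^Af_\rho$, with $\omega=\omega_{\ell,j}$ and $v=f_{\ell,j}/\|f_{\ell,j}\|_K$. The two terms containing $u_\omega$ cancel, and we get $(1+\kappa_\ell)^A\|f_{\ell,j}\|_K\lesssim1/\omega$. Then (17) follows from (a). □

By (c), $f_\rho$ is concentrated on harmonics of low degree. Sampling can mix these with harmonics of high degree and nearly equal frequency. We show that such coincidences are rare by averaging over $\tau$, in the spirit of Wegner's estimate [18].

Fix a large constant $D$. Let $R_\tau(\ell,\omega,\Gamma)$ be the number of $j$ for which some label $(\ell',j')$ satisfies
$$\ell'\ge D(1+\ell),\qquad\omega\le\omega_{\ell',j'}<2\omega,\qquad|\omega_{\ell',j'}-\omega_{\ell,j}|<\Gamma.\tag{18}$$

**Lemma 7.** *There is a constant $\bar\omega$ such that $\int_0^1R_\tau(\ell,\omega,\Gamma)\,d\tau\lesssim\Gamma\omega^2$ for all $\ell$, all $\omega\ge\bar\omega$ and all $0<\Gamma\le1$.*

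*Proof.* The norms (6) are uniformly equivalent. So if (18) holds for some $\tau$, both frequencies are $\asymp\omega$ for all $\tau$, and $\ell'\lesssim\omega$. By Lemma 6(b), for large $D$ their difference has derivative $\asymp\ell'^2/\omega$ on $[0,1]$.

Thus (18) holds on a set of measure $O(\Gamma\omega/\ell'^2)$. Moreover, the difference at $\tau=0$ must be $O(1+\ell'^2/\omega)$. By Lemma 6(a), this leaves $O(\omega+\ell'^2)$ pairs $(j,j')$ for each $\ell'$. The integral is therefore
$$\lesssim\sum_{1\le\ell'\le C\omega}(\omega+\ell'^2)\frac{\Gamma\omega}{\ell'^2}\lesssim\Gamma\omega^2.\qquad\square$$

*Proof of Theorem 2.* Let $n\ge2$. By (5), $1/(2\theta)>n+4$ if $2s\ge n+2$. If $2s=n+1$, the same inequality is equivalent to $n^2-3n-3>0$, which holds for $n\ge5$. Since $(n,s)\ne(3,2)$, we can fix $\epsilon>0$ with $1/(2\theta)\ge n+4+3\epsilon$.

For a power of two $W'$ put
$$Z_\tau(W')=\sum_{\bar\omega\le\omega\le W'}\ \sum_{\ell\ge0}\frac{R_\tau(\ell,\omega,W'^{-1-\epsilon})}{(1+\ell)^2\omega^2}.$$
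By Lemma 7, $\int_0^1\sum_{W'}W'Z_\tau(W')\,d\tau<\infty$. So for almost every $\tau$ we have $Z_\tau(W')\lesssim1/W'$. The exceptional set does not depend on $\rho$. Fix $\tau$ outside it.

Take $V,W$ and $\gamma=\gamma_*$ from (15). Let $W'\in[W,2W)$ be a power of two and $\Gamma=W'^{-1-\epsilon}$. By Lemma 5, both assertions of the theorem follow once we show $\Sigma\lesssim1/W$.

For $V/2\le\omega\le W$, let $I\subset I_\omega$ consist of the indices of degree at least $D(1+W/\omega)$. By Lemma 6(a), $I_\omega\setminus I$ has $O(\omega(W/\omega)^{n-1})$ elements. They contribute to $\Sigma$ at most a constant times
$$\omega(W/\omega)^{n-1}\gamma^2\omega^{4s}=W^{-1}(\omega/W)^{4s+2-n}.$$

Apply Lemma 4 to $I$. A label $(\ell,j)$ occurring in $I^\Gamma$ either has $\ell>W/\omega$ or is counted by $R_\tau(\ell,\omega,\Gamma)$. Lemma 6(c) gives
$$\sum_{i\in I}b_i^2\lesssim\frac{\omega^{n+1}W^{2+2\epsilon}\log^2m}m+\frac{(\omega/W)^2}{W}+\sum_{\ell\ge0}\frac{R_\tau(\ell,\omega,\Gamma)}{(1+\ell)^2\omega^2}.$$
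Summing over $\omega$ and using $m\ge W^{n+4+3\epsilon}$, we obtain
$$\Sigma\lesssim\frac1W+\frac{W^{n+3+2\epsilon}\log^2m}m+Z_\tau(W')\lesssim\frac1W.\qquad\square$$

At $\tau=0$ averaging is unavailable. We use instead Bessel asymptotics to reduce the question to counting lattice points, as is done for the Laplacian on the disk [3].

**Lemma 8.** *Let $\tau=0$. There is $\epsilon_0>0$ such that, for large $\omega$, only $O(\omega^{n-1-\epsilon_0})$ indices $i$ have $\omega_i\in[\omega,\omega+\omega^{-1/2}]$.*

*Proof.* Call $\ell$ *active* if some $\omega_{\ell,j}$ lies in this interval. By Lemma 6(a) it suffices to show that $O(\omega^{1-\epsilon_0})$ degrees are active. For an active $\ell$, let $e=gY$ be a corresponding eigenfunction and put
$$k=(\omega_{\ell,j}^{2s}-1)^{1/(2s)}=\omega+O(\omega^{-1/2}),\qquad t=\nu/k\in[0,C].$$

*Step 1: a singular matrix.* Inside the ball, $(-\Delta)^se=k^{2s}e$. Factoring this operator, with $\varsigma_q=e^{2\pi\mathrm iq/s}$, shows that $g$ is a nontrivial combination of
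$$g_q(r)=r^{1-n/2}J_\nu(k\sqrt{\varsigma_q}\,r),\qquad0\le q<s.$$

By rotation invariance, the spherical mean of $\nabla^s(gY)\cdot\nabla^s(\tilde gY)$, for normalized $Y$, has the form
$$\sum_{a,b\le s}P_{ab}(\kappa_\ell)\,r^{a+b-2s}g^{(a)}\tilde g^{(b)}.$$
Here $P_{ab}$ is a polynomial of degree at most $(2s-a-b)/2$, and $P_{ss}=1$. Integration by parts in $r$ gives natural boundary conditions $\mathcal N_pg(1)=0$ for $0\le p<s$. Each $\mathcal N_p$ is a polynomial in $\partial_r$ and $\kappa_\ell$, of degree $s+p$ when $\kappa_\ell$ has weight two, and the coefficient of $\partial_r^{s+p}$ is $1$. Hence the matrix $\big(k^{-s-p}\mathcal N_pg_q(1)\big)_{p,q}$ is singular.

Let $\Pi(z,t)\in\mathbb C^s$ list the top-degree parts of the $\mathcal N_p$, with $z$ in place of $\partial_r$ and $t^2$ in place of $\kappa_\ell$. Write $\Pi\equiv P_q(t)+zQ_q(t)$ modulo $z^2-(t^2-\varsigma_q)$. By Bessel's equation, column $q$ of the matrix equals
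$$\big(P_q(t)+O(1/k)\big)g_q(1)+\big(Q_q(t)+O(1/k)\big)g_q'(1)/k.\tag{19}$$

*Step 2: exceptional degrees.* For $q\ge1$ let $z_q(t)=\sqrt{t^2-\varsigma_q}$, with positive real part. Define
$$\mathcal D_\pm(t)=\det\big[\Pi(\pm\sqrt{t^2-1},t),\ \Pi(z_1,t),\dots,\Pi(z_{s-1},t)\big],$$
where $\sqrt{t^2-1}=\mathrm i\sqrt{1-t^2}$ for $t<1$. The product $\mathcal D_+\mathcal D_-$ is analytic on $\mathbb R$. At $t=0$ we have $\Pi(z,0)=(z^{s+p})_p$, so both factors are nonzero multiples of Vandermonde determinants with distinct nodes. The product therefore has finitely many zeros in $[0,C]$, each of finite order.

Discard the $O(\omega^{1-\epsilon_0})$ degrees for which $\nu/\omega$ is within $\omega^{-\epsilon_0}$ of one of these zeros, of $0$, or of $1$. For the other degrees, $|\mathcal D_\pm|^{-1}$ and $|\mathcal D_\pm'|$ are $O(\omega^{C'\epsilon_0})$ near $t$. Here and below, $C'$ denotes constants independent of $\epsilon_0$.

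*Step 3: the phase condition.* For the remaining degrees, the uniform asymptotics of Bessel functions [13, §§10.19, 10.20, 10.41] give the following, with errors $O(\omega^{-1+C'\epsilon_0})$.

- For $q\ge1$, $g_q'(1)/(kg_q(1))=z_q(t)$.
- For $t>1$, $g_0'(1)/(kg_0(1))=\sqrt{t^2-1}$.
- For $t<1$, a nonzero multiple of $(g_0(1),g_0'(1)/k)$ equals $(\cos\Phi,-\sqrt{1-t^2}\sin\Phi)$, where $\Phi=\sqrt{k^2-\nu^2}-\nu\arccos(\nu/k)-\pi/4$.

Insert these in (19), with $\epsilon_0$ small. For $t>1$ singularity would give $\mathcal D_+(t)=O(\omega^{-1+C'\epsilon_0})$, contrary to Step 2. For $t<1$ it gives
$$e^{2\mathrm i\Phi}=-\mathcal D_-(t)/\mathcal D_+(t)+O(\omega^{-1+C'\epsilon_0}).\tag{20}$$

*Step 4: counting.* Suppose $\ell$ and $\ell+l$ are both active and not discarded, with $1\le l\le\omega^{\epsilon_0}$. The right sides of (20) for these two degrees differ by $O(\omega^{-1/2})$. Since $\partial_\nu\Phi=-\arccos t$ and $|\partial_k\Phi|\le1$, we obtain
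$$l\arccos(\nu/\omega)\in\pi\mathbb Z+O(\omega^{-1/2}).$$
So $\nu$ lies within $O(\omega^{1/2})$ of one of the $O(\omega^{2\epsilon_0})$ numbers $\omega\cos(\pi a/l)$, $0\le a\le l$. This accounts for $O(\omega^{1/2+2\epsilon_0})$ degrees. The other retained active degrees are $\omega^{\epsilon_0}$-separated, so there are $O(\omega^{1-\epsilon_0})$ of them. Taking $\epsilon_0$ small completes the proof. □

*Proof of Theorem 3.* Put $\omega_*=m^{2\theta_0}$. Apply Lemma 5 with $V=\omega_*^{1-\epsilon}$ and $W=\omega_*^{1+\epsilon}$, which is admissible for small $\epsilon>0$ because $n\ge2$. Then $V^{n+2s}/m+1/W\lesssim\omega_*^{-1-\epsilon}$.

For $V/2\le\omega\le W$ take $\Gamma=\omega^{-1/2}$. Let $I\subset I_\omega$ consist of the indices whose frequency is at distance at least $\Gamma$ from every $\omega_{\ell,j}$ with $\ell\le\omega^{\epsilon_0/2}$. Lemmas 6(a) and 8 give
$$\#(I_\omega\setminus I)\lesssim\omega^{1+\epsilon_0/2}\,\omega^{n-1-\epsilon_0}=\omega^{n-\epsilon_0/2}.$$
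Lemma 4 and (17) give $\sum_{i\in I}b_i^2\lesssim\eta(\omega)^2\omega^2+\omega^{-2}$. Therefore
$$\Sigma\lesssim\frac{W^{n+4s-\epsilon_0/2}}{mV^{2s}}+\frac{W^{n+2}\log^2m}m+V^{-2}.$$
As powers of $\omega_*$, these three terms have exponents $-1-\epsilon_0/2+O(\epsilon)$, $1-2s+O(\epsilon)$ and $-2+O(\epsilon)$. For small $\epsilon$ all are below $-1-\epsilon$. The theorem follows with $\theta_1=(1+\epsilon)\theta_0$. □

## 7 Further Remarks and Discussion

Under (4), the error of algorithm (2) with the best $\gamma$ lies between the orders $m^{-\theta}$ and $m^{-\theta_0}$, for every smooth domain and every norm of the form (1). In dimension one the two orders coincide, and the exact rate is $m^{-1/(4s+4)}$. In higher dimensions the rate depends on how the energy in (8) is distributed among the features, which a source condition does not record.

Two cases of exactness on the ball remain open. For $\tau=0$ and $n\ge2$ we have only placed the exponent in $[\theta_1,\theta]$. Apart from $(n,s)=(3,2)$, the estimate $Z_0(W')\lesssim1/W'$ would show that it equals $\theta$. For $(n,s)=(3,2)$, Theorems 1 and 3 hold, but (12) is too coarse to separate neighboring frequencies in the proof of Theorem 2.

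Theorem 1 is a statement about algorithm (2) with a fixed kernel, and is not a minimax bound. A kernel of higher order can learn a smooth function faster. It would be interesting to know whether $m^{-\theta_0}$ is the exact rate of (2) on domains without symmetry.
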